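\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\underline{X}_N}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Stationary matrix product vectors without commutation: Characterization and synthesis of long-range correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random vectors defined by products of finite non-negative matrices of distributions are stationary when their structure and boundary matrices commute. They can be correlated over their whole length when the structure matrix is not diagonalizable. We show that commutation forces the covariance to be constant at the scale of the vector size, and we determine what stationarity alone permits. The large-scale limits of models that are stationary at every size are exactly the stationary, finitely valued sequences of phases separated by uniformly placed walls. For distributions with finite variance, a non-constant function is a large-scale covariance of such a model if and only if it is a polynomial with negative slope at the origin whose kernel is positive semidefinite, with no null measure other than ones carried by the two end points. Each of these covariances is synthesized exactly, at all sizes and all non-zero lags, by one fixed model, with any symmetric unimodal marginal whose variance is finite and exceeds the value of the polynomial at the origin. In dimension $d\ge3$, the largest possible degree is $d-2$.
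\end{abstract}

\section{Introduction}
\label{sec:intro}

The assessment of a statistical procedure often requires synthetic records that are stationary and yet remain correlated from one end to the other, since time averages are least reliable on such data. For Gaussian vectors, circulant embedding provides records of this kind \cite{DN}, and pointwise transformations extend it to other marginals \cite{HPA}.

A different route was taken by Angeletti, Bertin and Abry \cite{ABA}. Following the matrix ansatz of out-of-equilibrium physics \cite{BE}, they write the joint law of $\X=(X_1,\dots,X_N)$ as a product of $d\times d$ matrices of distributions, governed by a structure matrix $\E$ and closed by a boundary matrix $\A$. They show that $\X$ is stationary when $[\A^T,\E]=0$. Separately, they show that a non-diagonalizable $\E$ produces covariances that are asymptotically polynomial in the rescaled positions $k/N$. This raises the question studied here: \emph{can the two properties hold together, and if so, which correlations can occur?}

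Without stationarity, the large-$N$ behavior is well understood. The hidden chain crosses a few classes of states at uniformly distributed times, which yields non-standard limit laws for sums \cite{ABAepl,ABAsum}. Related limit laws were obtained earlier for rational models of random words \cite{GL}. On the algebraic side, invariance of matrix product states with a boundary under \emph{cyclic} shifts is characterized in \cite{RLS}, and canonical forms are given in \cite{MPSX}. Cyclic invariance is stronger than stationarity. It makes the covariances at lags $k$ and $N-k$ equal, which is the defect that led \cite{ABA} to discard the trace form. Finally, polynomial covariances on an interval have been classified up to degree four, with no constraint on the underlying process \cite{MGS}. To our knowledge, the stationary limits of matrix product vectors have not been determined.

The present contribution determines them, for non-negative matrices of any finite dimension and distributions of finite variance. Section~\ref{sec:theory} sets the definitions and shows that commutation leaves only constant covariances at scale $N$. Section~\ref{sec:dep} characterizes the limits of models that are stationary at every size (Theorem~\ref{th:profile}) and then their covariances (Theorems~\ref{th:fixed} and~\ref{th:main}). The main step shows that suitable positive definite polynomials have positive definite sequences of Bernstein coefficients in high degree. Section~\ref{sec:synth} gives a synthesis that is exact at every $N$, with a prescribed symmetric unimodal marginal of large enough variance. Section~\ref{sec:illust} contains sharp bounds in terms of $d$ and a full treatment of quadratic covariances.

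\section{Stationary matrix products}
\label{sec:theory}

\subsection{Definitions and setting}

A \emph{model} consists of two non-negative $d\times d$ matrices $\A$, $\E$ and of probability laws $\MP_{i,j}$ on $\R$ with finite variance. None of these depends on $N$. Let
\[
R(dx)_{i,j}=\E_{i,j}\MP_{i,j}(dx),\qquad \Lf(M)=\tr(\A^TM),
\]
and assume that $Z_N=\Lf(\E^N)>0$ for all $N\ge1$. The law of $\X$ is
\begin{equation}
\label{eq:law}
Z_N^{-1}\,\Lf\big(R(dx_1)\cdots R(dx_N)\big).
\end{equation}
Equivalently \cite{ABA}, a hidden path $(\Gamma_0,\dots,\Gamma_N)$ is drawn with weight $\A_{\Gamma_0,\Gamma_N}\prod_k\E_{\Gamma_{k-1},\Gamma_k}$, and the $X_k$ are then drawn independently from $\MP_{\Gamma_{k-1},\Gamma_k}$. Vectors of different sizes need not be marginals of one another.

A finite random sequence is \emph{stationary} if deleting its first term and deleting its last term give the same law. A model is stationary if $\X$ is stationary for every $N$. By Eq.~(\ref{eq:law}), this means that
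\begin{equation}
\label{eq:stat}
\Lf(\E W)=\Lf(W\E)
\end{equation}
for all $W$ in the algebra generated by the matrices $R(B)$, with $B$ a Borel set. Commutation implies Eq.~(\ref{eq:stat}), and so does the cyclic criterion $\Lf(W'W)=\Lf(WW')$ of \cite{RLS}.

A continuous function $C$ on $[0,1]$ is a \emph{macroscopic covariance} of a stationary model if, along some sequence of sizes $N\to\infty$,
\begin{equation}
\label{eq:macro}
\Var\Big[\frac1N\sum_{k}u\big(\tfrac kN\big)X_k\Big]\to\iint u(s)u(t)C(|s-t|)\,ds\,dt
\end{equation}
for every continuous $u$. By bounded convergence, this holds whenever $\Cov(X_1,X_{\lceil tN\rceil})\to C(t)$ for all $t>0$. The averaging in Eq.~(\ref{eq:macro}) allows periodic structure matrices to be treated as well.

\subsection{Phases and walls}

A \emph{phase} $\varphi$ is the law of the sequence emitted, as above, along the transitions of a stationary irreducible finite Markov chain. It is stationary and ergodic. An \emph{observable} $f$ is either a bounded measurable function of $\ell$ consecutive samples, for some $\ell$, or the function $f(x)=x$. Its mean in phase $\varphi$ is denoted by $\varphi(f)$. For continuous $u$, let
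\[
S_N(f,u)=\frac1N\sum_{k=1}^{N-\ell+1}u\big(\tfrac kN\big)f(X_k,\dots,X_{k+\ell-1}).
\]
Let $U_1,\dots,U_p$ be independent and uniform on $[0,1]$, and let $B_p(t)$ count those that are at most $t$. These points are the \emph{walls}. Let $\Phi=(\Phi_0,\dots,\Phi_p)$ be a random sequence of phases, taking finitely many values and independent of the walls. We call $\Phi$ a \emph{profile} of the model, along a sequence of sizes, if
\begin{equation}
\label{eq:profile}
S_N(f,u)\to\int_0^1u(t)\,\Phi_{B_p(t)}(f)\,dt
\end{equation}
in law, jointly for any finite family of pairs $(f,u)$.

For bounded observables, all moments then converge. For $f(x)=x$, the first two moments converge, because $S_N$ is the sum of its conditional mean given the path, which is bounded, and of a term of variance $O(1/N)$.

The next lemma is in substance due to \cite{ABAsum} (see also \cite{GL}). We prove it in the form needed below.

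\begin{lemma}
\label{lem:walls}
For every model there is an integer $D$ with the following property. On each residue class of $N$ modulo $D$, one has $Z_N\sim cN^p\lambda^N$ with $c,\lambda>0$ and $0\le p\le d-1$, and the model has a profile $(\Phi_0,\dots,\Phi_p)$. If $p=d-1$, this profile is deterministic.
\end{lemma}

We refer to $p$ as the \emph{number of walls} on that residue class.

\begin{IEEEproof}
Split the states into the communicating classes of $\E$. Each diagonal block is either irreducible or a $1\times1$ zero block. Let $D$ be a common multiple of the periods of the irreducible blocks.

A path visits distinct classes $\Xi_0,\dots,\Xi_s$. It enters $\Xi_a$ at a state $i_a$ and makes $n_a$ steps inside it, ending at $j_a$, with $\sum_a n_a=N-s$. Call the list of the $(\Xi_a,i_a,j_a,n_a\bmod D)$ its itinerary. There are finitely many itineraries, and each one determines $N$ modulo $D$. For a given itinerary and given $n_a$, the total weight is a constant times
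\[
\prod_a(\E_a^{\,n_a})_{i_a,j_a},
\]
where $\E_a$ is the block of $\Xi_a$. A zero block forces $n_a=0$. For an irreducible block with Perron eigenvalue $\lambda_a$, the Perron--Frobenius theorem shows that, on the prescribed residue class of $n_a$, the factor either vanishes identically or equals $\lambda_a^{n_a}(\gamma_a+o(1))$ with $\gamma_a>0$. Discard the itineraries whose weight vanishes for all large $N$.

For a remaining itinerary, let $\lambda$ be the largest $\lambda_a$. Call dominant the classes attaining it, and let $p+1$ be their number. After division by $\lambda^{n_a}$, the dominant factors tend to positive constants and the others are summable in $n_a$. For fixed non-dominant lengths, there are asymptotically $(N/D)^p/p!$ choices of dominant lengths. Riemann sums and dominated convergence then give three facts. The itinerary has weight asymptotic to a positive multiple of $N^p\lambda^N$. Conditionally on it, the non-dominant lengths are tight. The dominant lengths, divided by $N$, converge to the uniform law on the simplex, which is the law of the spacings of $p$ walls.

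On a residue class of $N$, only the itineraries maximizing $\lambda$, and then $p$, survive. Their probabilities converge, and the limit law of the walls is the same for all of them.

Given the itinerary and the lengths, the part of the path in a dominant class is a bridge of the irreducible chain with transitions $\E_{i,j}v_j/(\lambda v_i)$, where $v$ is the right Perron vector of the block. Let $\varphi$ be the phase of this chain. The bridge is the stationary chain conditioned on its end points, an event whose probability is bounded below for large $n_a$. By the ergodic theorem, the largest partial sum of $f-\varphi(f)$ along the bridge is therefore $o(n_a)$ in absolute value, in probability. The terms of $S_N$ not contained in one dominant part are tight in number. This proves Eq.~(\ref{eq:profile}) for step functions $u$, and by approximation for continuous $u$.

If $p=d-1$, every class is a single state and all of them are visited. The order of the visits is unique because the graph of classes is acyclic.
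\end{IEEEproof}

\subsection{Scope of the commutation condition}

\begin{proposition}
\label{prop:comm}
If $[\A^T,\E]=0$, or if $\E$ is diagonalizable, there are no walls. Every macroscopic covariance is then constant.
\end{proposition}

\begin{IEEEproof}
Write $\E=\E_s+\E_n$, with $\E_s$ diagonalizable over $\mathbb C$ and $\E_n$ nilpotent, both polynomials in $\E$. Under either assumption, $\A^T\E_s^{N-k}\E_n^k$ is nilpotent for $k\ge1$. Hence $Z_N=\tr(\A^T\E_s^N)$.

On a residue class $N=nD+e$, this reads $\sum_ic_i\mu_i^n$, with distinct $\mu_i$ and non-zero constants $c_i$. The exponential growth rate of such a sum is $\max_i|\mu_i|$, which must equal $\lambda^D$. Thus $Z_N=O(\lambda^N)$ and $p=0$. The limit in Eq.~(\ref{eq:macro}) is then $(\int u)^2$ times a constant.
\end{IEEEproof}

For diagonalizable $\E$, commutation is also necessary in an algebraic sense, if the representation may be changed and signs are allowed.

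\begin{proposition}
\label{prop:signed}
The laws of a stationary model with diagonalizable $\E$ can be written, for all $N$, in the form of Eq.~(\ref{eq:law}) with a real matrix $\A'$ and a matrix of signed measures $R'$, both of size $4d$, such that $\A'^T$ commutes with $\E'=R'(\R)$.
\end{proposition}

\begin{IEEEproof}
Fix a probability law $\eta$ and write $R=\eta\E+\tilde R$, so that $\tilde R(\R)=0$. Let $\Pi_\lambda$ be the spectral projectors of $\E$, and set
\[
R'=\eta\E\oplus\begin{pmatrix}\eta\E&\tilde R&\tilde R\A^T\\0&R&\tilde R\A^T\\0&0&\eta\E\end{pmatrix},
\]
\[
\A'^T=\sum_\lambda\Pi_\lambda\A^T\Pi_\lambda\ \oplus\begin{pmatrix}0&0&0\\0&0&0\\I&0&0\end{pmatrix}.
\]
Then $\E'$ is the direct sum of four copies of $\E$, and it commutes with $\A'^T$.

Expand the original product in terms of $\eta\E$ and $\tilde R$. The term without $\tilde R$ contributes $Z_N\eta^{\otimes N}$, which the first summand reproduces. Group the other terms by the first and last positions of $\tilde R$. Up to factors $\eta$, they read $\Lf(\E^iW\E^j)$, with $W=\tilde R$ or $W=\tilde RR\cdots R\tilde R$. The second summand produces $\tr(\E^iW\A^T\E^j)=\Lf(\E^{i+j}W)$ instead. The two are equal by Eq.~(\ref{eq:stat}).
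\end{IEEEproof}

\section{Dependence structure}
\label{sec:dep}

By Proposition~\ref{prop:comm}, a stationary model with walls must be both non-diagonalizable and non-commuting. This section describes the limits of such models.

\subsection{Attainable profiles}

\begin{theorem}
\label{th:profile}
A random sequence of phases $(\Phi_0,\dots,\Phi_p)$ taking finitely many values is a profile of a stationary model if and only if it is stationary. The model can then be chosen with $Z_N=N^p/p!$, and with convergence along all sizes.
\end{theorem}

\begin{IEEEproof}
\emph{Necessity.} We may assume $p\ge1$. Fix bounded observables $f_1,\dots,f_n$, and let
\[
K(\mathbf t)=\EE\prod_i\Phi_{B_p(t_i)}(f_i),\qquad
k(\mathbf j)=\EE\prod_i\Phi_{j_i}(f_i).
\]
For $0<t_1<\dots<t_n<1$, the multinomial law of the walls gives
\[
K(\mathbf t)=\sum_{0\le j_1\le\dots\le j_n\le p}k(\mathbf j)\,b^p_{\mathbf j}(\mathbf t),
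\]
\[
b^p_{\mathbf j}(\mathbf t)=p!\prod_{i=0}^n\frac{(t_{i+1}-t_i)^{j_{i+1}-j_i}}{(j_{i+1}-j_i)!},
\]
where $t_0=j_0=0$, $t_{n+1}=1$ and $j_{n+1}=p$.

Let the $u_i$ have compact support in $(0,1-h)$. By stationarity, $\EE\prod_iS_N(f_i,u_i)$ is unchanged when all samples are shifted by $\lfloor hN\rfloor$. In the limit, $\int K\prod_iu_i$ is unchanged when all the $u_i$ are translated by $h$. Hence $K$ is invariant under a common translation of the $t_i$.

Such a translation affects only the first and last factors of $b^p_{\mathbf j}$. Differentiating gives
\[
0=\sum_i\frac{\partial K}{\partial t_i}
=p\sum_{\mathbf j:\,j_n\le p-1}\big[k(\mathbf j+\mathbf 1)-k(\mathbf j)\big]\,b^{p-1}_{\mathbf j}(\mathbf t).
\]
The $b^{p-1}_{\mathbf j}$ are multiples of distinct monomials of degree $p-1$ in the barycentric coordinates $t_{i+1}-t_i$, so they are linearly independent. Thus $k(\mathbf j+\mathbf 1)=k(\mathbf j)$.

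Since $n$ is arbitrary and indices may be repeated, all joint moments of the bounded variables $\Phi_j(f)$ are shift invariant. Finitely many bounded observables separate the phases that occur, so $\Phi$ is stationary.

\emph{Sufficiency.} Suppose first that each phase is i.i.d. Let $H$ be the nilpotent shift on $\{0,\dots,p\}$, with $H_{j,j+1}=1$. To each value $(\varphi_0,\dots,\varphi_p)$ of $\Phi$, of probability $w$, associate the block
\begin{equation}
\label{eq:block}
\E=e^H,\quad \A=wH^p,\quad \MP_{i,j}=\text{marginal of }\varphi_j,
\end{equation}
and take the direct sum of these blocks.

In each block, the path goes from $0$ to $p$, and increments $n_1,\dots,n_N$ have weight $w/\prod_kn_k!$. Hence $Z_N=N^p/p!$, the block is chosen with probability $w$, and the increments are multinomial. So $(\Gamma_k)$ has the law of $(B_p(k/N))$, and $X_k$ is emitted by the phase
\begin{equation}
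\label{eq:psi}
\Psi_k=\Phi_{B_p(k/N)}=\Phi_{n_1+\dots+n_k}.
\end{equation}
Conditionally on the increments, the stationarity of $\Phi$ allows $n_1$ to be subtracted from all indices. Thus $(\Psi_1,\dots,\Psi_N)$ has the law of
\[
(\Phi_0,\Phi_{n_2},\dots,\Phi_{n_2+\dots+n_N}).
\]
The increments are exchangeable, so this is also the law of $(\Psi_0,\dots,\Psi_{N-1})$. Therefore $\Psi$ and $\X$ are stationary.

For general phases, let $Y^\varphi$ be independent sequences, one for each phase that occurs. Let $\Theta$ and $\pi$ be the transition matrix and the stationary product law of the product of their hidden chains. In Eq.~(\ref{eq:block}), use the Kronecker products $e^H\otimes\Theta$ and $wH^p\otimes\pi\mathbf 1^T$. On a transition arriving at level $j$, emit according to the transition made by the chain of $\varphi_j$. Then $\X$ has the law of $(Y_k^{\Psi_k})_k$, which is stationary because $Y$ and $\Psi$ are stationary and independent. In both cases, the ergodic theorem between consecutive walls gives Eq.~(\ref{eq:profile}).
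\end{IEEEproof}

\subsection{Covariances with a given number of walls}

Let $C$ be a macroscopic covariance of a stationary model. After passing to a subsequence, the sizes lie in one residue class of Lemma~\ref{lem:walls}. If that class has $p$ walls, we say that $C$ is \emph{attained with $p$ walls}.

Let $V_j$ be the mean of the phase $\Phi_j$. By Theorem~\ref{th:profile}, $(V_0,\dots,V_p)$ is stationary. Let $r(j)=\Cov(V_0,V_j)$. By Eq.~(\ref{eq:profile}), $C(|s-t|)$ is the covariance of the step process $m(t)=V_{B_p(t)}$. The number of walls in an interval is binomial, so
\begin{equation}
\label{eq:bern}
C(t)=\sum_{j=0}^pr(j)\binom pjt^j(1-t)^{p-j}.
\end{equation}
Every polynomial $C$ of degree at most $p$ has a unique expansion of this form, and the $r(j)$ are its Bernstein coefficients in degree $p$. Let
\[
T_p=\big(r(|i-j|)\big)_{0\le i,j\le p}.
\]

\begin{theorem}
\label{th:fixed}
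A function $C$ is attained with $p$ walls if and only if
\begin{equation}
\label{eq:roots}
C(t)=\sum_\omega w_\omega\re\,(1-t+t\omega)^p,
\end{equation}
where the sum is over finitely many roots of unity and $w_\omega\ge0$. For a polynomial of degree at most $p$, with $p\ge1$, it is necessary that $T_p$ be positive semidefinite. It is sufficient that $T_p$ be positive definite, or that it be positive semidefinite and $C(1-t)\equiv\pm C(t)$.
\end{theorem}

\begin{IEEEproof}
Eq.~(\ref{eq:roots}) is equivalent to $r(j)=\sum_\omega w_\omega\re\omega^j$ for $0\le j\le p$. For $p=0$, it says that $C$ is a non-negative constant, which is clearly necessary.

Let $C$ be attained with $p\ge1$ walls. View each word $(v_0,\dots,v_p)$ as an edge from $(v_0,\dots,v_{p-1})$ to $(v_1,\dots,v_p)$. Stationarity says that the law of $V$ is a circulation on this finite graph, so it is a positive combination of cycles. Hence $V$ is a finite mixture of windows of periodic sequences with uniformly random origin, a classical fact (cf.\ \cite{GKLS}). Subtract $\EE V_0$ from all these sequences. For a real sequence $y$ of period $q$, Parseval's identity gives
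\[
\frac1q\sum_{i=1}^qy_iy_{i+j}=\sum_{\omega^q=1}\Big|\frac1q\sum_{i=1}^qy_i\omega^{i}\Big|^2\re\omega^j.
\]
This yields Eq.~(\ref{eq:roots}).

Conversely, assume Eq.~(\ref{eq:roots}). If $C(0)=0$, take $V=0$. Otherwise, let $q$ be a multiple of $4$ and of the orders of all the $\omega$. Draw $\omega$ with probability $w_\omega/C(0)$, draw $\zeta$ independently and uniformly among the $q$th roots of unity, and set $V_j=\sqrt{2C(0)}\re(\omega^j\zeta)$. This sequence is stationary with covariance $r$. Apply Theorem~\ref{th:profile} to the i.i.d.\ phases with marginals $\mathcal N(V_j,1)$.

The matrix $T_p$ of an attained $C$ is a covariance matrix. In the other direction, the Carath\'eodory--Toeplitz theorem \cite{GS} states that $T_p$ is positive semidefinite exactly when $r(j)=\int\cos(j\theta)\,\mu(d\theta)$ for some finite positive measure $\mu$. The sequences allowed by Eq.~(\ref{eq:roots}) thus form a dense convex subset of this cone. They therefore contain its interior, and in particular every $r$ with $T_p$ positive definite. If instead $C(1-t)\equiv\pm C(t)$, then $r(p)=\pm r(0)$. The measure $\mu$ is then carried by $\{\cos p\theta=\pm1\}$, which corresponds to roots of unity.
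\end{IEEEproof}

The numbers $1-t+t\omega$ are the eigenvalues of the circulant structure matrices $\alpha_0I+\alpha_1J$ of \cite{ABA}, taken at $\alpha_1=t$. There the lag is the exponent. Here the exponent is fixed and the lag takes the place of the jump probability.

\subsection{Covariances with any number of walls}

A classical theorem of Bernstein states that a polynomial that is positive on $[0,1]$ has positive Bernstein coefficients in high enough degree (cf.\ \cite{PR}). To eliminate $p$ from Theorem~\ref{th:fixed}, we need an analogue for positive definiteness, including its degenerate cases. For a finite signed measure $\nu$ on $[0,1]$, let
\[
I(\nu)=\iint C(|s-t|)\,\nu(ds)\,\nu(dt).
\]

\begin{theorem}
\label{th:main}
A non-constant continuous function $C$ on $[0,1]$ is a macroscopic covariance of a stationary model if and only if it is a polynomial such that
\begin{enumerate}
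\item[(C1)] $C'(0)<0$;
\item[(C2)] $I(\nu)\ge0$ for all $\nu$, and $I(\nu)=0$ only if $\nu$ is carried by $\{0,1\}$.
\end{enumerate}
In that case, $C$ is attained with $p$ walls for every large enough $p$.
\end{theorem}

\begin{IEEEproof}[Proof of necessity]
By Eq.~(\ref{eq:bern}), $C$ is a polynomial, $p\ge1$, and
\begin{equation}
\label{eq:slope}
C'(0)=p\,[r(1)-r(0)]=-\frac p2\,\EE(V_1-V_0)^2.
\end{equation}
If this vanished, stationarity would give $V_0=\dots=V_p$, and $C$ would be constant. This proves (C1).

Next, $I(\nu)=\Var\int m\,d\nu\ge0$. Let $G(t)=\nu([t,1])$, and let $U_{(1)}<\dots<U_{(p)}$ be the ordered walls. Then
\[
\int m\,d\nu=V_0\,G(0)+\sum_{j=1}^p(V_j-V_{j-1})\,G(U_{(j)}).
\]
Suppose that this variable is almost surely constant. Condition on a value of $V$ with $V_j\ne V_{j-1}$ for some $j$. By Fubini's theorem, for almost every position of the other walls, $G$ is almost everywhere constant on $(U_{(j-1)},U_{(j+1)})$, where $U_{(0)}=0$ and $U_{(p+1)}=1$. These intervals come arbitrarily close to $(0,1)$. As $G$ is left continuous, it is constant on $(0,1]$. So $\nu$ vanishes on $(0,1)$, which proves (C2).
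\end{IEEEproof}

\begin{IEEEproof}[Proof of sufficiency]
The kernel $C(|s-t|)$ defines a compact operator, whose positivity is not stable under small perturbations. We therefore pass to its second derivative, as in the Krein--Langer theory used in \cite{MGS}, and compare with $T_p$ in that form.

\emph{Step 1: an auxiliary form.} Let $\kappa=-2C'(0)>0$. On the Hilbert space $\mathcal H=\R\oplus L^2[0,1]$, define
\begin{equation}
\label{eq:Q}
\begin{split}
Q(\alpha,g)={}&\alpha^2C(0)+2\alpha\int gC'+\kappa\int g^2\\
&-\iint g(s)g(t)\,C''(|s-t|)\,ds\,dt.
\end{split}
\end{equation}
The associated self-adjoint operator $\mathcal Q$ is $\kappa$ times the identity plus a compact operator.

For $g$ of class $C^1$, let
\[
\nu=(\alpha-g(0))\,\delta_0-g'(t)\,dt+g(1)\,\delta_1.
\]
Then $\int\psi\,d\nu=\alpha\psi(0)+\int g\psi'$ for every Lipschitz $\psi$. The function $h(t)=\int C(|s-t|)\,\nu(ds)$ therefore equals
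\[
\alpha C(t)+\int_t^1\!g(s)C'(s-t)\,ds-\int_0^t\!g(s)C'(t-s)\,ds.
\]
It follows that $h(0)=\alpha C(0)+\int gC'$ and
\begin{equation}
\label{eq:hprime}
h'(t)=\alpha C'(t)+\kappa g(t)-\int g(s)\,C''(|s-t|)\,ds.
\end{equation}
Hence $\mathcal Q(\alpha,g)=(h(0),h')$, and
\[
I(\nu)=\alpha h(0)+\int gh'=Q(\alpha,g).
\]
By (C2) and density, $Q\ge0$ on $\mathcal H$.

\emph{Step 2: its null space.} Let $\mathcal K=\ker\mathcal Q$ and $(\alpha,g)\in\mathcal K$. The right-hand side of Eq.~(\ref{eq:hprime}) vanishes. Its integral term is of class $C^1$ in $t$ for any $g\in L^2$, so $g$ is of class $C^1$. Step 1 now gives $I(\nu)=0$, and (C2) shows that $g$ is constant.

Thus $\nu=\beta_0\delta_0+\beta_1\delta_1$, with $\beta_0=\alpha-g$ and $\beta_1=g$. Since $h\equiv0$,
\begin{equation}
\label{eq:null}
\beta_0\,C(t)+\beta_1\,C(1-t)\equiv0.
\end{equation}
As $C\ne0$, replacing $t$ by $1-t$ shows that $\beta_0^2=\beta_1^2$. So $\mathcal K\ne\{0\}$ implies $C(1-t)\equiv\pm C(t)$.

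The spectrum of $\mathcal Q$ can accumulate only at $\kappa>0$. Hence there is $\gamma>0$ such that $Q(x)\ge\gamma\|x\|^2$ on $\mathcal K^\perp$.

\emph{Step 3: comparison with $T_p$.} If $C(t)=\sum_kc_kt^k$, its Bernstein coefficients in degree $p$ are
\[
r(j)=\sum_kc_k\binom jk\Big/\binom pk=C(j/p)+O(1/p),
\]
uniformly in $j$. Let $\Delta r(j)=r(j+1)-r(j)$. The sequences $p\Delta r$ and $p(p-1)\Delta^2r$ are the Bernstein coefficients of $C'$ and $C''$, in degrees $p-1$ and $p-2$. Therefore $p\Delta r(0)=C'(0)$ and, uniformly in $j$,
\begin{equation}
\label{eq:diff}
\begin{aligned}
p\,\Delta r(j)&=C'(j/p)+O(1/p),\\
p^2\Delta^2r(j)&=C''(j/p)+O(1/p).
\end{aligned}
\end{equation}
For $z\in\R^{p+1}$, let $\alpha=\sum_iz_i$ and $g_j=\sum_{i\ge j}z_i$ for $1\le j\le p$. Then $z=\alpha e_0+\sum_jg_j(e_j-e_{j-1})$, so that
\[
\begin{split}
z^TT_pz={}&\alpha^2r(0)+2\alpha\sum_jg_j\Delta r(j-1)+\frac\kappa p\sum_jg_j^2\\
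&-\sum_{i\ne j}g_ig_j\,\Delta^2r(|i-j|-1).
\end{split}
\]
Let $g$ be the step function equal to $g_j$ on $((j-1)/p,j/p]$. The map $z\mapsto(\alpha,g)$ identifies $\R^{p+1}$ with a subspace $\mathcal H_p$ of $\mathcal H$.

The first and third terms above equal those of Eq.~(\ref{eq:Q}). By Eq.~(\ref{eq:diff}), the other two differ from their counterparts by $O(1/p)\|(\alpha,g)\|^2$. This includes the diagonal cells of the double integral, which contribute $O(p^{-2}\sum_jg_j^2)$. Hence, for a constant $M$ depending only on $C$,
\begin{equation}
\label{eq:close}
\big|z^TT_pz-Q(\alpha,g)\big|\le\frac Mp\,\|(\alpha,g)\|^2.
\end{equation}

\emph{Step 4: conclusion.} By Step 2, $\mathcal K\subset\mathcal H_p$, and its elements correspond to vectors $z=(\beta_0,0,\dots,0,\beta_1)$. Taking Bernstein coefficients in Eq.~(\ref{eq:null}) gives $\beta_0r(j)+\beta_1r(p-j)=0$ for all $j$. So $T_pz=0$ exactly.

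On $\mathcal H_p\cap\mathcal K^\perp$, Eq.~(\ref{eq:close}) shows that the form $z^TT_pz$ is positive definite once $p>M/\gamma$. For large $p$, either $\mathcal K=\{0\}$ and $T_p$ is positive definite, or $T_p$ is positive semidefinite and $C(1-t)\equiv\pm C(t)$. Theorem~\ref{th:fixed} applies in both cases.
\end{IEEEproof}

The sufficiency proof used (C2) only to show that $Q\ge0$ and that every null vector of $Q$ has constant $g$. Under (C1), this pair of properties is therefore equivalent to (C2). It is often easier to check.

\section{Design and Synthesis}
\label{sec:synth}

Macroscopic covariances were defined as limits. We now show that each of them can be produced with no finite-size error, together with a prescribed marginal.

\subsection{Design}

\begin{theorem}
\label{th:design}
Let $C$ be attained with $p$ walls, and let $F$ be a symmetric unimodal law with finite variance $\sigma^2>C(0)$. There is a stationary model with $p$ walls such that, for every $N$,
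\begin{equation}
\label{eq:exact}
X_k\sim F,\qquad\Cov(X_k,X_l)=C\Big(\frac{|k-l|}N\Big)\quad(k\ne l).
\end{equation}
For an arbitrary law $F$ with finite non-zero variance, the same holds with $C$ replaced by $\varepsilon^2C$, for all small enough $\varepsilon>0$.
\end{theorem}

\begin{IEEEproof}
Use the model of Eq.~(\ref{eq:block}), with i.i.d.\ phases. The $X_k$ are independent given $\Psi$. By Eq.~(\ref{eq:psi}), their covariance at non-zero lags is exactly given by Eq.~(\ref{eq:bern}), and their law is the average of the marginal of $\Phi_0$. It remains to choose $\Phi$.

We discretize the classical sinusoid with random phase (cf.\ \cite{Kay}). Center $F$. By Khinchin's theorem, it is a mixture of centered uniform laws. Each of these is the law of one coordinate of a uniform point on a sphere in $\R^3$. Keeping two coordinates, we see that $F$ is the law of $\re\zeta$ for a rotation invariant complex variable $\zeta$.

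Write $C$ as in Eq.~(\ref{eq:roots}), and let $q$ be a multiple of $4$ and of the orders of the $\omega$. Partition the plane into a central disk and finitely many annular sectors, the outer ones unbounded, so that rotation by $2\pi/q$ permutes the cells. Let $c$ be the cell of $\zeta$, and $\zeta'=\EE[\zeta\,|\,c]$. Since $\EE|\zeta|^2=2\sigma^2$, the partition can be taken fine enough that
\[
s^2:=\tfrac12\EE|\zeta'|^2>C(0)=\sum_\omega w_\omega.
\]
Invariance under multiplication by $\mathrm i$ gives $\EE\zeta'=\EE\zeta'^2=0$.

Let $F_c$ be the law of $\re\zeta$ given $\zeta\in c$. Independently of $c$, select $\omega$ with probability $w_\omega/s^2$, and give $\Phi_j$ the marginal $F_{\omega^jc}$. With the remaining probability, give every $\Phi_j$ the marginal $F$. The sequence $\Phi$ is stationary because $\omega c$ has the law of $c$, and its average marginal is $F$. Given $\omega$, the means $V_j=\re(\omega^j\zeta')$ are centered, with covariance $s^2\re\omega^j$. Hence $r(j)=\sum_\omega w_\omega\re\omega^j$, as required.

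For a general $F$, choose a bounded $\psi$ with $\int\psi\,dF=0$ and $\int x\psi\,dF=1$. Let $V$ be a centered, finitely valued stationary sequence with covariance $r$. Give $\Phi_j$ the marginal $(1+\varepsilon V_j\psi)\,dF$, which is a probability law for small $\varepsilon$. These laws average to $F$, and their means differ from that of $F$ by $\varepsilon V_j$.
\end{IEEEproof}

\subsection{Synthesis}

For a non-constant target satisfying (C1) and (C2), one increases $p$ until $T_p$ meets a sufficient condition of Theorem~\ref{th:fixed}. The proof of Theorem~\ref{th:main} shows that this terminates. The weights $w_\omega$ and the partition are then chosen once for all sizes. For symmetric unimodal $F$, a realization is obtained as follows.
\begin{enumerate}
\item Select $\omega$ with probability $w_\omega/s^2$. If none is selected, output $N$ independent samples of $F$.
\item Draw the cell $c$ of $\zeta$, and draw $p$ uniform walls.
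\item For $k=1,\dots,N$, draw $X_k$ from $F_{\omega^jc}$, with $j=B_p(k/N)$.
\end{enumerate}
The cost is linear in $N$, and no matrix power is computed.

\section{Illustrations}
\label{sec:illust}

\subsection{Extremal models of given dimension}

Let $d\ge3$, let $H$ be the shift on $\{0,\dots,d-1\}$, and take
\begin{equation}
\label{eq:alt}
\E=e^H,\qquad\A=H^{d-2},\qquad\MP_{i,j}=\mathcal N\big((-1)^j,1\big).
\end{equation}
The path starts from $0$ or $1$ with equal probability, and $\Gamma_k=\Gamma_0+B_{d-2}(k/N)$ in law. This is the construction of Theorem~\ref{th:profile} for the alternating sequence $V_j=(-1)^{\Gamma_0+j}$, with its two blocks overlapped. The model is stationary, and for $k\ne l$,
\[
\Cov(X_k,X_l)=\Big(1-\frac{2|k-l|}N\Big)^{d-2}.
\]
By Proposition~\ref{prop:comm}, no commuting model of any dimension has these laws for all $N$. For odd $d$, they are not cyclically invariant for $N\ge3$ either. This family is extremal in three respects.

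\begin{corollary}
Let $C$ be a non-constant macroscopic covariance of a stationary model of dimension $d$. Then
\[
\deg C\le d-2,\qquad|C'(0)|\le2(d-2)\,C(0),
\]
and, along the corresponding sizes,
\[
\lim\Var\Big[\frac1N\sum_kX_k\Big]\ge\frac{C(0)}d>0.
\]
The model of Eq.~(\ref{eq:alt}) attains the first two bounds for all $d\ge3$, and the third for odd $d$.
\end{corollary}

\begin{IEEEproof}
If $p=d-1$, the profile is deterministic by Lemma~\ref{lem:walls} and stationary by Theorem~\ref{th:profile}. It is then constant, and $C=0$. So $p\le d-2$, and the first two bounds follow from Eqs.~(\ref{eq:bern}) and (\ref{eq:slope}).

The spacings $L_0,\dots,L_p$ of the walls satisfy
\[
\EE L_iL_j=\frac{1+\delta_{ij}}{(p+1)(p+2)}.
\]
The limit variance is therefore
\[
\Var\sum_jL_jV_j=\frac{C(0)}{p+2}+\frac{\Var\sum_jV_j}{(p+1)(p+2)}.
\]
For the alternating sequence with $p$ odd, $\sum_jV_j=0$.
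\end{IEEEproof}

Stationarity thus lowers by one the degree $d-1$ allowed by the nilpotent expansions of \cite{ABA}.

\subsection{Quadratic covariances}

Let $C(t)=1-at+bt^2$ with $a>0$. Write $g=\bar g+g_0$, where $\bar g=\int g$. Completing squares in Eq.~(\ref{eq:Q}) gives
\[
Q=\delta\alpha^2+2(a-b)\Big(\bar g-\frac\alpha2\Big)^2+2a\Big\|g_0+\frac{b\alpha}a\Big(t-\frac12\Big)\Big\|^2,
\]
where
\[
\delta=1-\frac{a-b}2-\frac{b^2}{6a}.
\]
So $C$ is a covariance exactly when $b\le a$ and $\delta\ge0$, a case covered by \cite{MGS}. If $\delta>0$, every null vector has $\alpha=0$ and $g_0=0$. If $\delta=0$ and $b\ne0$, there is a null vector with non-constant $g$.

The attainable non-constant quadratics with $C(0)=1$ are therefore those with $a>0$, $b\le a$ and $\delta>0$, together with the single point $(a,b)=(2,0)$ of the elliptic arc $\delta=0$. In particular, $1-6t(1-t)$ is a valid covariance with negative slope at the origin that no model attains.

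The cost of approaching it can be computed exactly. For $C(t)=1-at(1-t)$ with $0<a<6$, and $p\ge2$,
\[
r(j)=1-\frac{a\,j(p-j)}{p(p-1)}.
\]
The last row and column of $T_p$ repeat the first, and the remaining $p\times p$ matrix is circulant. Its eigenvalue at a $p$th root of unity $\omega\ne1$ is $2a/[(p-1)|1-\omega|^2]>0$. Its eigenvalue at $\omega=1$ is $p-a(p+1)/6$. By Theorem~\ref{th:fixed}, the least number of walls is
\[
\max\Big(2,\Big\lceil\frac a{6-a}\Big\rceil\Big).
\]

\subsection{Standard covariance models}

The covariance $(1-t)^p$ has $T_p=I$, so it is attained with $p$ walls. The spherical covariance $1-\frac32t+\frac12t^3$ has Bernstein coefficients $(1,\frac12,0,0)$, so it is attained with three walls. The Wendland covariance $(1-t)^4(1+4t)$ violates (C1) and is not attained.

Every continuous stationary covariance $C$ on $[0,1]$ is nevertheless a uniform limit of attainable ones. Indeed, the coefficients $r(j)=C(j/p)+\delta_{j0}/p$ give a positive definite $T_p$, and the polynomials of Eq.~(\ref{eq:bern}) converge to $C$ by Bernstein's approximation theorem.

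\section{Conclusion and Perspectives}

For finite non-negative matrix products, stationarity at every size is compatible with non-constant correlations at the scale of the whole vector, but only outside the commuting class. At that scale, stationarity of the model amounts to stationarity of a finite sequence of phases. The non-constant covariances that result are the polynomials satisfying (C1) and (C2), and each of them can be synthesized exactly at all non-zero lags.

Two questions remain open. Theorem~\ref{th:fixed} controls the number of walls needed for a given covariance, but the constructions make no general attempt to minimize the dimension $d$. Also, Proposition~\ref{prop:signed} uses signed matrices, and we do not know which stationary models with diagonalizable $\E$ have a commuting representation that is non-negative.

\end{document}
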